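# Quantum query complexity of stabilizability, controllability and robust stability testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether feedback can stabilize $\dot x=Ax+Bu$ depends on the rank of $[A-zI\;\;B]$ at every point of a half-plane. We show that, for block-encoded matrices, the search over $z$ costs only logarithmic factors in quantum queries. Let $P$ be an $m\times n$ matrix polynomial of degree $k$, with $m\ge n$, whose values on a square have exact normalized block-encodings. For any known compact subset $\Omega$ of the square, $\widetilde O(\sqrt{km}/\nu)$ queries decide whether $\min_{z\in\Omega}\sigma_{\min}(P(z))$ is at least $\nu$ or at most $\nu/2$. Consequently, for normalized systems with $n$ states and at most $n$ inputs and outputs, testing stabilizability, detectability, controllability or observability with margin $\nu$ takes $\widetilde\Theta(\sqrt n/\nu)$ queries. The same subroutine finds one eigenvalue of any block-encoded square matrix to backward error $\varepsilon$ with $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ queries, in any dimension.

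Uncertain parameters have a polynomial cost. For fixed $d$, sufficiently small $\nu$, and $n\ge\nu^{-C_d}$, deciding with margin $\nu$ whether an affine family with $d$ real parameters is Hurwitz stable takes $\widetilde\Theta(\sqrt n\,\nu^{-1-d/2})$ queries.

## 1 Introduction

Is there a feedback law that drives every state of a plant to zero? For the system $\dot x=Ax+Bu$, the Hautus test [2] says that one exists precisely when $[A-zI\;\;B]$ has full row rank whenever $\Re z\ge0$. Requiring full rank on the whole plane gives controllability, and taking adjoints gives detectability and observability. When $B=0$, the first condition is Hurwitz stability.

Each test thus asks whether a matrix function $P$ has full column rank on a region $\Omega$. Its margin is
$$
\tau(P,\Omega):=\min_{z\in\Omega}\sigma_{\min}(P(z)).
$$
For controllability, this is the distance to the nearest uncontrollable system [3].

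Fitzsimmons, Serry, Kumari and Liu [1] studied Hurwitz testing for a block-encoded matrix with margin $\nu$. They proved the bounds $\Omega(\sqrt n/\nu)$ and $\widetilde O(\sqrt n/\nu^2)$, and asked whether the second factor $1/\nu$ is needed. The same gap arises for all of the tests above. Checking one value of $z$ costs $\widetilde O(\sqrt n/\nu)$ queries, and quantum search over a planar grid of mesh $\nu$ multiplies this by $1/\nu$. For a plant with uncertain parameters, a grid of parameter values must be searched as well. This leads to the question:

> *Which of these searches can a quantum algorithm avoid?*

We show that the search over the complex variable can be avoided, whatever the region, while the search over uncertain parameters cannot be avoided in large dimension.

### 1.1 Main results, algorithmic strategy, and scope

Theorem 2 gives a rank test for rectangular matrix polynomials on arbitrary regions. Theorem 1 gives a lower bound for robust stability that matches the resulting algorithm up to logarithmic factors. Table 1 lists the consequences. Its third row includes the Hurwitz problem of [1] as a special case.

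| Task | Upper bound | Lower bound |
|---|---|---|
| Stabilizability, detectability | $\widetilde O(\sqrt n/\nu)$, Corollary 2.1 | $\Omega(\sqrt n/\nu)$ |
| Controllability, observability | $\widetilde O(\sqrt n/\nu)$, Corollary 2.1 | $\Omega(\sqrt n/\nu)$ |
| No eigenvalue in a given closed set | $\widetilde O(\sqrt n/\nu)$, Corollary 2.1 | $\Omega(\sqrt n/\nu)$ for $\Re z\ge0$ |
| Stability with a known delay $T$ | $\widetilde O(\sqrt{n(1+T)}/\nu)$, Corollary 2.1 | $\Omega(\sqrt n/\nu)$ |
| Robust stability, $d$ real parameters | $\widetilde O(\sqrt n\,\nu^{-1-d/2})$, Corollary 2.2 | $\widetilde\Omega(\sqrt n\,\nu^{-1-d/2})$, Theorem 1 |
| One eigenvalue, backward error $\varepsilon$ | $O(\varepsilon^{-1}\log^3(1/\varepsilon))$, Theorem 3 | $\Omega(1/\varepsilon)$ |

**Table 1.** Query bounds for exact normalized block-encodings and success probability $2/3$. Systems have at most $n$ inputs and outputs. Theorem 1 assumes fixed $d$, small $\nu$ and $n\ge\nu^{-C_d}$. The other lower bounds follow directly from [1]; see Proposition 1.

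The algorithm of [1] encodes a spectral projector. A rectangular pencil need not have any eigenvalues, so we use a different object. We apply a regularized resolvent of $P(z)$ to all polynomials of degree less than $\deg P$. The resulting functions of $z$ form a *resolvent subspace*, whose dimension does not depend on the mesh. Its maximally mixed state can be prepared with $\widetilde O(1/\nu)$ queries (Lemma 4). This state has substantial weight near any two points between which the regularized least singular value changes, however close the points are (Proposition 2).

For the lower bound, we build a feedback loop of resonators. The parameters and the frequency select edges of a large graph, and the loop becomes unstable when a selected edge has equal labels at its ends. We then prove that finding such an edge is essentially as hard as unstructured search over all edges.

No normality, diagonalizability or guiding state is assumed. We count oracle queries only. We do not claim optimality of the logarithmic factors, or of the dependence on the degree or delay.

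Section 2 sets out the model and Section 3 proves the lower bounds. Section 4 studies the resolvent subspace, and Section 5 gives the rank test. Section 6 treats extensions.

### 1.2 Related work

#### 1.2.1 Stability testing and eigenvalue estimation

The closest work is [1], whose access model we use. We know of no earlier near-optimal query bounds for the Hautus tests or for robust stability in this model. Dalzell and Su [7] improve the normalization of oblique spectral projectors under a spectral-set condition. Serry and Liu [8] prove BQP-completeness of Lyapunov and regulator value problems.

Yang, Leng, Wu and Lin [6] test whether one given point lies in the pseudospectrum. The eigensolvers of Zhang *et al.* [5] and of Lin and Shang [4] run singular-value tests at many points. Their costs depend on eigenvector conditioning and on the overlap of a supplied state.

#### 1.2.2 Resolvent states and linear-system algorithms

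Alase and Karuvade [9] estimate eigenvalues on a curve by applying a resolvent to a supplied superposition of eigenvectors. We instead orthonormalize an entire space of resolvent states over a planar grid.

Lemma 4 is a subspace version of the linear-system method of Subaşı, Somma and Orsucci [10], in the filtered form of Lin and Tong [11]. It uses singular vector transformation [12]. The Hermitian regularization and the density in Section 6.1 are standard in non-Hermitian spectral theory [13, 20]. Our contribution here is the lower bound on the local weight of the resolvent subspace, and its use for search.

#### 1.2.3 Query lower bounds

Robust stability is NP-hard when the number of parameters grows [18]. This says nothing about query complexity for fixed $d$. Our proof uses the theorem of Belovs and Rosmanis [14] on learning graphs, for which we construct a dual solution on locally sparse graphs. It also uses quantum fingerprints [17] and the known behaviour of the adversary bound under weak queries [15, 16].

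## 2 Problem formulation and access model

Norms are Euclidean or operator norms, and $\sigma_{\min}(X)=\min_{\|v\|=1}\|Xv\|$. We write $[K]=\{1,\dots,K\}$. A tilde on an asymptotic bound hides powers of logarithms of the parameters.

A *block-encoding* of $X$ is a unitary having $X$ as a specified block, so $\|X\|\le1$. Input encodings are exact. One query is one use of an encoding or its adjoint, possibly controlled.

Let $\mathbb S=\{z:|\Re z|,|\Im z|\le1\}$. Let $P(z)\in\mathbb C^{m\times n}$, $m\ge n$, be a polynomial of degree at most $k$, where $k\ge1$, with $\|P(z)\|\le1$ on $\mathbb S$. A query to $P$ applies $\sum_z|z\rangle\langle z|\otimes U(z)$, where $U(z)$ block-encodes $P(z)$ and $z$ ranges over a chosen finite subset of $\mathbb S$. In our applications, a linear combination of unitaries implements this with $O(1)$ queries to the system matrices.

Markov's inequality on horizontal segments gives $\|P'\|\le k^2$ on $\mathbb S$. Hence
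$$
\|P(z)-P(a)\|\le k^2|z-a|\qquad(z,a\in\mathbb S).\tag{1}
$$

**Problem 1 (Rank decision with known margin).** Given $P$, a known nonempty compact set $\Omega\subseteq\mathbb S$, and $0<\nu\le1/2$, distinguish $\tau(P,\Omega)\ge\nu$ from $\tau(P,\Omega)\le\nu/2$.

**Problem 2 (Robust Hurwitz decision with known margin).** Given block-encodings of $A_0,\dots,A_d\in\mathbb C^{n\times n}$, put
$$
A(\theta)=A_0+\sum_{j=1}^d\theta_jA_j,\qquad\theta\in[-1,1]^d.
$$
For $0<\nu\le1/2$, distinguish the following cases.

- Every $A(\theta)$ is Hurwitz, and $\sigma_{\min}(A(\theta)-\mathrm itI)\ge\nu$ for all $\theta$ and all real $t$.
- Some $A(\theta)$ is not Hurwitz.

By the maximum principle for the resolvent, the first case is equivalent to $\sigma_{\min}(A(\theta)-zI)\ge\nu$ for all $\theta$ and all $\Re z\ge0$.

We use quantum singular value transformation in the following form [12, Corollary 18, Lemmas 25 and 29]. A real even or odd polynomial of degree $D$, bounded by one on $[-1,1]$, can be applied to the singular values of a block-encoded matrix with $D$ queries. Degree $O(\delta^{-1}\log(1/\epsilon))$ suffices for such a polynomial to be:

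- odd and within $\epsilon$ of one on $[\delta,1]$; or
- even, within $\epsilon$ of one on $[0,t]$, and within $\epsilon$ of zero on $[t+\delta,1]$.

## 3 Lower complexity bounds

**Proposition 1.** The lower bounds $\Omega(\sqrt n/\nu)$ and $\Omega(1/\varepsilon)$ in Table 1 hold for $\nu,\varepsilon\le1/4$.

*Proof.* By [1, Lemma 1], distinguishing a direct sum of $n$ copies of a unitary $V_0$ from the sums in which one copy is replaced by $V_1$ takes $\Omega(\sqrt n/\|V_1-V_0\|)$ queries. Use the blocks
$$
\begin{pmatrix}t&\sqrt{1-t^2}\\ \sqrt{1-t^2}&-t\end{pmatrix}
$$
to encode diagonal entries $t$. For stability and stabilizability, take $A=-\nu I$, with no input or delay term, and change one entry to $\nu$. For controllability, take $A=0$ and $B=\nu I$, and change one entry of $B$ to zero. Adjoints give the dual tests. For one eigenvalue, take $n=1$ and $A=\pm2\varepsilon$. ∎

The bound for Problem 2 needs three lemmas, proved in Appendices A–C. For a graph $G=(V,E)$, *edge equality* asks whether a labelling $x\in[q]^V$ has $x_u=x_v$ for some edge $uv$.

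**Lemma 1 (Edge equality on locally sparse graphs).** Let $G$ be a simple graph with $E\neq\emptyset$ and maximum degree at most $\Delta$, where $\Delta\ge3$. Suppose that every set $T$ of at most $2\Delta^2\sqrt{|E|}$ vertices spans at most $2|T|$ edges. If $q\ge2|E|$, edge equality requires $\Omega(\sqrt{|E|}/\log\Delta)$ quantum queries to $x$.

**Lemma 2 (Routing).** For each $d\ge1$ there is a constant $C'_d$ with the following property. If $K\ge2$ and $M\ge K^{C'_d}$, there are permutations $\pi_{t,a}$ of $[M]$, for $t\in[2d+2]$ and $a\in[K]$, whose products
$$
\pi_w=(\pi_{2d+2,w_d}\cdots\pi_{d+2,w_0})(\pi_{d+1,w_d}\cdots\pi_{1,w_0}),\qquad w=(w_0,\dots,w_d)\in[K]^{d+1},
$$
define a bipartite graph, joining $i$ on the left to each $\pi_w(i)$ on the right, that has at least $MK^{d+1}/4$ edges and satisfies the graph hypotheses of Lemma 1 with $\Delta=K^{d+1}$.

**Lemma 3 (Weak oracles).** Let $f:[q]^V\to\{0,1\}$ have bounded-error quantum query complexity $Q(f)$. Fix $c:[q]\to\{\pm1\}^b$ and put $Z_x=\operatorname{diag}(c_l(x_v))_{v\in V,\,l\in[b]}$. For $0<\epsilon\le1$, computing $f$ from
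$$
O_x=\begin{pmatrix}\epsilon Z_x&\sqrt{1-\epsilon^2}\,I\\ \sqrt{1-\epsilon^2}\,I&-\epsilon Z_x\end{pmatrix}
$$
requires $\Omega(Q(f)/\epsilon)$ queries.

**Theorem 1.** For each $d\ge1$ there are $c_d,C_d>0$ such that, if $0<\nu\le c_d$ and $n\ge\nu^{-C_d}$, Problem 2 requires
$$
\Omega\!\left(\frac{\sqrt n}{\nu^{1+d/2}\log^{3/2}n}\right)
$$
queries, with an implied constant depending on $d$. This holds even if $A_1,\dots,A_d$ are known diagonal matrices and, in the unstable case, some $A(\theta)$ has an eigenvalue with real part at least $\nu$.

*Proof.* All constants may depend on $d$. Let $S\ge4$ and $C$ be large constants, chosen in that order, and put
$$
\mu=C\nu,\qquad K=\lfloor1/(4S\mu)\rfloor,\qquad\ell=4d+7,\qquad q=n^2.
$$
By Hoeffding's inequality, there is a code $c:[q]\to\{\pm1\}^b$ with $b=O(\log n)$ whose distinct codewords have inner products of modulus at most $b/4$. Let $M=\lfloor n/(2\ell Kb)\rfloor$. For suitable $c_d$ and $C_d$, Lemma 2 applies and $q\ge2|E|$. We reduce edge equality on its graph to Problem 2.

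*The stages.* Let $\mathcal V=\mathbb C^M\otimes\mathbb C^b$. Write $Z_x=Z\oplus Z'$, corresponding to the left and right vertices. Let $\Pi$ project the second factor of $\mathcal V$ onto the uniform vector. Permutations act on the first factor. For $a\in[K]$, let $W_{1,a},\dots,W_{\ell,a}$ be the list
$$
Z\Pi,\quad\pi_{1,a},\dots,\pi_{2d+2,a},\quad Z',\quad\pi_{2d+2,a}^{-1},\dots,\pi_{1,a}^{-1},\quad2\Pi.
$$
Give stage $t$ a type $j(t)\in\{0,\dots,d\}$. The stages containing $\pi_{s,a}^{\pm1}$ have type $(s-1)\bmod(d+1)$, and the other three have type $0$. For every word $w$,
$$
W_{\ell,w_{j(\ell)}}\cdots W_{1,w_{j(1)}}=2T_w,\qquad T_w:=\Pi\,\pi_w^{-1}Z'\pi_wZ\,\Pi.
$$
The matrix $T_w$ is Hermitian. Its nonzero eigenvalues are normalized inner products of the codewords at the two ends of the edges $(i,\pi_w(i))$. Thus its spectrum lies in $[-1/4,1/4]\cup\{1\}$. It contains $1$ exactly when one of these edges has equal labels.

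*The system.* Put $\theta_0=0$ and $\lambda_{t,a}=-\mu+\mathrm i(aS\mu+\theta_{j(t)})$. Define $A(\theta)$ on states $u_{t,a},v_{t,a}\in\mathcal V$ by
$$
\dot u_{t,a}=\lambda_{t,a}u_{t,a}+\mu\sum_{a'}v_{t-1,a'},\qquad
\dot v_{t,a}=\lambda_{t,a}v_{t,a}+\mu W_{t,a}u_{t,a},\tag{2}
$$
with $t$ taken modulo $\ell$. The dimension is $2\ell KMb\le n$. We pad $A_0$ with $-I/2$, which does not affect what follows.

For $j\ge1$, the matrix $A_j$ is $\mathrm i$ times a known diagonal projector. Also
$$
A_0=A_*+\mu V_1(I_K\otimes Z_x)V_2,
$$
where $V_1,V_2$ are known contractions and $A_*$ is known, with $\|A_*\|\le1/2$ because $(3+K+KS)\mu\le1/2$. One query to $O_x$, with $\epsilon=2\mu$, therefore gives an exact block-encoding of $A_0$.

*The loop gain.* Write $A(\theta)=D+\mathcal B\mathcal C$, where $D$ is (2) without the sums over $a'$. The map $\mathcal C$ sends a state to $(\sqrt\mu\sum_av_{t-1,a})_t\in\mathcal V^\ell$. The map $\mathcal B$ sends $(e_t)_t$ to the state with $u_{t,a}=\sqrt\mu\,e_t$ and $v_{t,a}=0$.

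Let $\Re z\ge0$. The $(t,a)$ block of $R=(z-D)^{-1}$ is
$$
\frac1\mu\begin{pmatrix}g_{t,a}I&0\\ g_{t,a}^2W_{t,a}&g_{t,a}I\end{pmatrix},\qquad g_{t,a}=\frac\mu{z-\lambda_{t,a}},\qquad|g_{t,a}|\le1.
$$
For each $j$, let $w_j$ be an index $a$ minimizing $|\Im z-aS\mu-\theta_j|$. For any other $a$, this distance is at least $S\mu|a-w_j|/2$. Hence
$$
\sum_{a\ne w_{j(t)}}|g_{t,a}|^2\le14/S^2.
$$
In particular, $\|R\|=O(1/\mu)$, and $\|R\mathcal B\|$ and $\|\mathcal CR\|$ are $O(\mu^{-1/2})$.

The matrix $\mathcal CR\mathcal B$ is a cyclic block shift with bounded weights $G_t=\sum_ag_{t,a}^2W_{t,a}$. Their product is
$$
\mathcal L(z):=G_\ell\cdots G_1=2gT_w+O(S^{-2}),\qquad g=\prod_tg_{t,w_{j(t)}}^2.\tag{3}
$$
The matrices $z-A(\theta)$, $I-\mathcal CR\mathcal B$ and $I-\mathcal L(z)$ are all invertible or all singular. When they are invertible, elimination around the cycle gives $\|(I-\mathcal CR\mathcal B)^{-1}\|=O(1+\|(I-\mathcal L)^{-1}\|)$, and
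$$
(z-A(\theta))^{-1}=R+R\mathcal B(I-\mathcal CR\mathcal B)^{-1}\mathcal CR.\tag{4}
$$

*No edge has equal labels.* Then $\|T_w\|\le1/4$ for all $w$, so $\|\mathcal L(z)\|\le3/4$ if $S$ is large. By (4), the resolvent is $O(1/\mu)$ for all $\theta$ and all $\Re z\ge0$. For large $C$, this is the first case of Problem 2.

*Some edge has equal labels.* Choose $w$ such that $T_w$ has eigenvalue $1$, and set $\theta_j=(w_0-w_j)S\mu$. Consider $z=\mathrm iw_0S\mu+\mu\zeta$ with $|\zeta|\le1$ and $\Re\zeta\ge0$. The minimizing word in (3) is then $w$, and $g=(1+\zeta)^{-2\ell}$.

The matrix $I-2gT_w$ is singular at $\zeta_0=2^{1/(2\ell)}-1$. Take a circle about $\zeta_0$, of radius at most $\zeta_0/2$, on which $2g\ne1$. On this circle $I-2gT_w$ is normal, and each eigenvalue equals $1-2g$ or has modulus at least $1/2$. Its inverse is therefore bounded independently of $S$.

For large $S$, every convex combination of $I-2gT_w$ and $I-\mathcal L$ is invertible on the circle. By the argument principle, $\det(I-\mathcal L)$ vanishes inside it. Thus $A(\theta)$ has an eigenvalue with real part at least $\mu\zeta_0/2$, which is at least $\nu$ for large $C$.

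Lemmas 1–3 now give the lower bound $\Omega(\sqrt{MK^{d+1}}/(\mu\log K))$. Since $MK=\Omega(n/\log n)$ and $K=\Theta(1/\nu)$, the theorem follows. ∎

Some restriction on $n$ is necessary. For $n=1$, estimating the $d+1$ coefficients solves Problem 2 with $O(1/\nu)$ queries.

## 4 Preparing and localizing the resolvent subspace

We first show that a known subspace can be mapped isometrically onto its image under a regularized inverse, at a cost nearly linear in the norm bound for that inverse.

**Lemma 4 (Subspace transport).** Let $Y$ be a block-encoded Hermitian matrix. Let $\Sigma$ be a known Hermitian unitary with $\Sigma Y=-Y\Sigma$, and let $\mathcal U$ be a known $\Sigma$-invariant subspace. Put $H_\eta=Y+\eta\Sigma$. For $0<\eta,\epsilon\le1/2$, there is a partial isometry $V$ from $\mathcal U$ onto $H_\eta^{-1}\mathcal U$ that can be block-encoded to error $\epsilon$ with $O(\eta^{-1}\log^2(1/(\eta\epsilon)))$ queries.

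*Proof.* Since $H_\eta^2=Y^2+\eta^2I$, we have $\|H_\eta^{-1}\|\le1/\eta$. Put $\eta_i=2^i\eta$ for $0\le i\le r$, where $2\le\eta_r<4$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal K_i=H_{\eta_i}^{-1}\mathcal U$, and let $\Pi_{r+1}$ project onto $\mathcal K_{r+1}=\mathcal U$.

The matrix $X_i=(I-\Pi_{r+1})H_{\eta_i}/5$ has a one-query block-encoding and kernel $\mathcal K_i$. Its nonzero singular values are at least $\eta_i/5$, because $X_iX_i^\dagger\succeq(\eta_i/5)^2(I-\Pi_{r+1})$. An even polynomial of $X_i$ therefore encodes $\Pi_i$ to error $\epsilon'$ with $O(\eta_i^{-1}\log(1/\epsilon'))$ queries.

Every unit vector $x\in\mathcal K_i$ is within $1/2$ of $\mathcal K_{i+1}$. Indeed, $\mathcal K_{i+1}$ contains
$$
H_{\eta_{i+1}}^{-1}H_{\eta_i}x=x-\eta_iH_{\eta_{i+1}}^{-1}\Sigma x\quad(i<r),\qquad
\eta_r^{-1}\Sigma H_{\eta_r}x=x+\eta_r^{-1}\Sigma Yx\quad(i=r).
$$
The subspaces have equal dimensions. Hence $\Pi_i\Pi_{i+1}$ has $\dim\mathcal U$ nonzero singular values, all at least $\sqrt3/2$. Its polar factor $V_i$ maps $\mathcal K_{i+1}$ isometrically onto $\mathcal K_i$.

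An odd polynomial of degree $D=O(\log(r/\epsilon))$, applied to $\Pi_i\Pi_{i+1}$, gives $V_i$ to error $\epsilon/(2r+2)$. A bounded polynomial of degree $D$ has coefficients $e^{O(D)}$, so the errors in the projectors add at most $e^{O(D)}\epsilon'$. It suffices to take $\log(1/\epsilon')=O(D)$. The product $V=V_0\cdots V_r$ then costs $\sum_iO(D^2/\eta_i)=O(D^2/\eta)$ queries. ∎

Now fix $P$ and $0<\nu,\gamma\le1/2$, and put $N=m+n$. Form nested dyadic partitions of $\mathbb S$, in which the squares of level $j$ have side $2^{1-j}$. Let $J$ be the least integer with
$$
h:=2^{1-J}\le\frac{\gamma\nu}{8k^2},
$$
and let $\mathcal Z$ be the set of centres of the squares of level $J$. We work in the space of functions $x:\mathcal Z\to\mathbb C^n\oplus\mathbb C^m$, with $\|x\|^2=\sum_z\|x(z)\|^2$. Let $H$ be multiplication by
$$
H(z)=\begin{pmatrix}\nu I&P(z)^\dagger\\P(z)&-\nu I\end{pmatrix},\qquad
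H(z)^2=\begin{pmatrix}P^\dagger P+\nu^2I&0\\0&PP^\dagger+\nu^2I\end{pmatrix}.
$$

Let $\mathcal U$ consist of the functions whose first component is a polynomial in $\bar z$ and whose second is a polynomial in $z$, both of degree less than $k$. The *resolvent subspace* is
$$
\mathcal K=H^{-1}\mathcal U,\qquad\dim\mathcal K=kN.
$$
Lemma 4 applies with $\Sigma=\operatorname{diag}(I,-I)$ and $\eta=\nu$.

For a unit vector $v\in\mathbb C^n$, write $\hat v=(v,0)$ and
$$
g_v(z)=\nu\langle\hat v,H(z)^{-1}\hat v\rangle=\nu^2\langle v,(P(z)^\dagger P(z)+\nu^2I)^{-1}v\rangle.
$$
The next lemma expresses differences of $g_v$ through elements of $\mathcal K$ that decay like a simple pole. The square of a simple pole has comparable mass at every scale in the plane, which is why only logarithms are lost.

**Lemma 5.** For every $a\in\mathbb S$ and unit $v\in\mathbb C^n$, there are $x_1,x_2\in\mathcal K$ with $\|x_i\|^2=O(J/h^2)$ such that
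$$
|g_v(z)-g_v(a)|\le|z-a|\bigl(|\langle\hat v,x_1(z)\rangle|+|\langle\hat v,x_2(z)\rangle|\bigr)\qquad(z\in\mathcal Z).
$$

*Proof.* Write $\nu H(a)^{-1}\hat v=\xi_1+\xi_2$, where $\xi_1=(p,0)$ and $\xi_2=(0,q)$. Then $\|\xi_i\|\le1$. Because $H(a)^2$ is block diagonal,
$$
\|H(a)\xi_1\|^2+\|H(a)\xi_2\|^2=\|H(a)(\xi_1+\xi_2)\|^2=\nu^2.
$$
The divided difference $D(z)=(P(z)-P(a))/(z-a)$ is a polynomial of degree less than $k$. Thus
$$
x_1(z)=H(z)^{-1}(0,D(z)p),\qquad x_2(z)=H(z)^{-1}(D(z)^\dagger q,0)
$$
belong to $\mathcal K$. Computing $(H(z)-H(a))\xi_i$ gives
$$
(z-a)x_1(z)=\xi_1-H(z)^{-1}H(a)\xi_1,\qquad
\overline{(z-a)}\,x_2(z)=\xi_2-H(z)^{-1}H(a)\xi_2.\tag{5}
$$
The two right sides sum to $\nu(H(a)^{-1}-H(z)^{-1})\hat v$. Pairing with $\hat v$ proves the inequality.

Each right side in (5) has norm at most $2$. Also $\|x_i(z)\|\le k^2/\nu\le1/h$ by (1). Hence
$$
\|x_i(z)\|\le\min\{1/h,\;2/|z-a|\}.
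$$
The $r$-th ring of grid cells around the cell containing $a$ has at most $8r$ centres, each at distance at least $rh/2$ from $a$. Summing over $1\le r\le2^J$ and adding the central cell gives $\|x_i\|^2=O(J/h^2)$. ∎

Put $\phi(s)=\nu^2/(s^2+\nu^2)$. Let $\Pi_{\mathcal K}$ be the orthogonal projector onto $\mathcal K$, and let $1_Q$ project onto the grid points in $Q$.

**Proposition 2 (Local weight).** Let $Q$ be a dyadic square of level $1\le j\le J$, and let $a,b$ lie in its parent square. Suppose that
$$
\delta:=\phi(\sigma_{\min}(P(a)))-\phi(\sigma_{\min}(P(b)))>0.
$$
If $v$ is a unit right singular vector of $P(a)$ for its least singular value, then
$$
\operatorname{tr}\bigl[\Pi_{\mathcal K}(1_Q\otimes\hat v\hat v^\dagger)\bigr]\ge c\,\delta^2/J
$$
for an absolute constant $c>0$.

*Proof.* We have $g_v(a)=\phi(\sigma_{\min}(P(a)))$ and $g_v(b)\le\phi(\sigma_{\min}(P(b)))$. Apply Lemma 5 at both $a$ and $b$ to obtain $x_1,\dots,x_4\in\mathcal K$. If $Q$ has side $t$, every $z\in Q\cap\mathcal Z$ satisfies
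$$
\delta\le|g_v(z)-g_v(a)|+|g_v(z)-g_v(b)|\le2\sqrt2\,t\sum_{i=1}^4|\langle\hat v,x_i(z)\rangle|.
$$
There are $t^2/h^2$ such points, so
$$
\sum_{i=1}^4\sum_{z\in Q\cap\mathcal Z}|\langle\hat v,x_i(z)\rangle|^2\ge\frac{\delta^2}{32h^2}.
$$
Since $\sum_i\|x_i\|^2=O(J/h^2)$, one of the unit vectors $x_i/\|x_i\|$ has expectation at least $c\delta^2/J$ for the projector $1_Q\otimes\hat v\hat v^\dagger$. Extend it to an orthonormal basis of $\mathcal K$ to bound the trace. ∎

## 5 Determining rank conditions using the block-encoding of $P$

**Theorem 2.** Let $P$ be as in Section 2, let $\Omega\subseteq\mathbb S$ be known, nonempty and compact, and let $0<\nu,\gamma\le1/2$. There is a quantum algorithm using
$$
O\!\left(\frac{\sqrt{km}}{\gamma^2\nu}\log^{7/2}\frac{km}{\gamma\nu}\right)
$$
queries that returns either a point of $\Omega$ or "none". With probability at least $2/3$, both of the following hold.

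1. If a point $a$ is returned, then $\sigma_{\min}(P(a))<\nu$.
2. If $\tau(P,\Omega)\le(1-\gamma)\nu$, then a point is returned.

In particular, Problem 1 takes $\widetilde O(\sqrt{km}/\nu)$ queries.

*Proof.* In each dyadic square $Q$ of level at most $J$ that meets $\Omega$, fix a point $r(Q)\in Q\cap\Omega$. Let $\epsilon>0$ be chosen below. Take an even polynomial $f$, bounded by one on $[-1,1]$, with
$$
f\ge1/2\ \text{ on }[0,(1-\gamma/2)\nu],\qquad|f|\le\epsilon\ \text{ on }[\nu,1].
$$
Degree $O((\gamma\nu)^{-1}\log(1/\epsilon))$ suffices. Put $F_a=f\bigl((P(a)^\dagger P(a))^{1/2}\bigr)\oplus0$ on $\mathbb C^n\oplus\mathbb C^m$.

One trial performs the following steps coherently.

1. Prepare a maximally entangled state between $\mathcal U$ and a reference register. Choose $j$ uniformly from $\{0,\dots,J\}$.
2. If $j\ge1$, apply the encoding of $V$ from Lemma 4, with error $\epsilon$.
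3. Compute the square $Q$ of level $j$ containing the grid point. Reject if $Q$ misses $\Omega$. Otherwise record $a=r(Q)$.
4. Apply the encoding of $F_a$. Accept if all block-encoding ancillas indicate success.

On every input, the probability of accepting a point with $\sigma_{\min}(P(a))\ge\nu$ is at most $\epsilon^2$.

Suppose that $\sigma_{\min}(P(\lambda))\le(1-\gamma)\nu$ for some $\lambda\in\Omega$. Let $Q_j$ be the square of level $j$ containing $\lambda$. Put $a_j=r(Q_j)$ and $s_j=\sigma_{\min}(P(a_j))$, and let $v_j$ be a corresponding unit right singular vector. By (1) and the choice of $h$,
$$
s_J\le(1-3\gamma/4)\nu.
$$
If $V$ were applied exactly, the acceptance probability $p$ would satisfy
$$
p\ge\frac1{(J+1)kN}\left(\operatorname{tr}\bigl[\Pi_{\mathcal U}(I\otimes F_{a_0}^2)\bigr]+\sum_{j=1}^J\operatorname{tr}\bigl[\Pi_{\mathcal K}(1_{Q_j}\otimes F_{a_j}^2)\bigr]\right).\tag{6}
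$$
Whenever $s_j\le(1-\gamma/2)\nu$, we have $F_{a_j}^2\succeq\frac14\hat v_j\hat v_j^\dagger$. If this holds for $j=0$, the first trace in (6) is at least $1/4$, because $\mathcal U$ contains the constant function $\hat v_0$.

Otherwise let $i$ be the last index with $s_i>(1-\gamma/2)\nu$. For $j>i$, put $\delta_j=\max\{0,\phi(s_j)-\phi(s_{j-1})\}$. Since $-\phi'\ge1/(2\nu)$ on $[5\nu/8,\nu]$,
$$
\sum_{j>i}\delta_j\ge\phi(s_J)-\phi(s_i)\ge\gamma/8.
$$
Apply Proposition 2 to $Q_j$, $a_j$ and $a_{j-1}$ whenever $\delta_j>0$. By Cauchy–Schwarz, the sum in (6) is at least
$$
\frac c{4J}\sum_{j>i}\delta_j^2\ge\frac{c\gamma^2}{256J^2}.
$$
In both cases $p\ge4p_0$ for a known $p_0=\Theta(\gamma^2/(J^3kN))$. Approximating $V$ changes the accepted amplitude by at most $\epsilon$. If $\epsilon\le\sqrt{p_0}$, the actual acceptance probability is therefore at least $p_0$.

Amplitude amplification with unknown success probability [19, Theorem 3] obtains an accepted outcome after $O(p_0^{-1/2})$ expected uses of the trial and its inverse. Stop it after a large constant multiple $T$ of $p_0^{-1/2}$ uses, returning "none" if nothing was accepted. Then item 2 fails with probability at most $1/6$.

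On any input, an amplification round with $t$ uses multiplies the accepted component by a scalar of modulus at most $t$. Item 1 thus fails with probability at most $T^2\epsilon^2$. Take $\epsilon=1/(3T)$. Each trial costs $O((\gamma\nu)^{-1}\log^2(1/(\nu\epsilon)))$ queries, and $N\le2m$, which gives the stated total. ∎

**Corollary 2.1.** Suppose that the matrices below are block-encoded, with $n$ states and at most $n$ inputs and outputs, and let $0<\nu\le1/2$. For each margin in items 1–3, $\widetilde O(\sqrt n/\nu)$ queries decide whether it is at least $\nu$ or at most $\nu/2$.

1. The stabilizability and controllability margins, which are the minima of $\sigma_{\min}\begin{pmatrix}A^\dagger-zI\\B^\dagger\end{pmatrix}$ over $\Re z\ge0$ and over $\mathbb C$.
2. The detectability and observability margins, defined likewise from $\begin{pmatrix}A-zI\\C\end{pmatrix}$.
3. The minimum of $\sigma_{\min}(A-zI)$ over any known nonempty closed subset of $\mathbb C$.

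For $\dot x(t)=A_0x(t)+A_1x(t-T)$ with known $T\ge0$, the same decision for $\min_{\Re z\ge0}\sigma_{\min}(zI-A_0-e^{-Tz}A_1)$ takes $\widetilde O(\sqrt{n(1+T)}/\nu)$ queries.

*Proof.* In items 1–3, the least singular value is at least one outside $2\mathbb S$. Restrict to $2\mathbb S$, replace $z$ by $2z$, divide the matrix by $5$, and apply Theorem 2 with $k=1$.

For the delay system, it similarly suffices to consider the square $3+3\mathbb S$. There $e^{-Tz}$ is within $\nu/10$ of its Taylor polynomial of degree $k=O(T+\log(1/\nu))$. Substitute this polynomial, rescale, and apply Theorem 2 with $\gamma=1/3$. ∎

**Corollary 2.2.** For fixed $d$, Problem 2 can be solved with $\widetilde O(\sqrt n\,\nu^{-1-d/2})$ queries. Under the hypotheses of Theorem 1, this is optimal up to logarithmic factors.

*Proof.* Choose $O(\nu^{-d})$ parameter vectors so that every $\theta$ is within $\nu/2$ of one of them in the $\ell^1$ norm. In the stable case, each has margin at least $\nu$ on $\Re z\ge0$. In the unstable case, one has margin at most $\nu/2$.

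After rescaling by a constant, run the trial from Theorem 2 on a uniformly chosen parameter vector. This divides $p_0$ by $O(\nu^{-d})$, and the rest of the proof is unchanged. ∎

## 6 Parameter dependence and extensions

### 6.1 One eigenvalue without dependence on the dimension

The factor $\sqrt n$ is the price of ruling out a single exceptional mode. It disappears when any eigenvalue is acceptable.

**Theorem 3.** Given a block-encoding of $A\in\mathbb C^{n\times n}$ and $0<\varepsilon\le1/2$, one can find $z$ with $\sigma_{\min}(A-zI)<\varepsilon$, with probability at least $2/3$, using $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ queries. Such a $z$ is an eigenvalue of a matrix within $\varepsilon$ of $A$.

*Proof.* Put $\eta=\varepsilon/8$ and
$$
X_z=zI-A,\qquad L_z=X_z^\dagger X_z+\eta^2I,\qquad R_z=X_zX_z^\dagger+\eta^2I.
$$
Differentiation gives
$$
\partial_z\log\det L_z=\operatorname{tr}(L_z^{-1}X_z^\dagger),\qquad
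\partial_{\bar z}\partial_z\log\det L_z=\eta^2\operatorname{tr}(L_z^{-1}R_z^{-1}).
$$
The first expression is $n/z+O(|z|^{-2})$ at infinity. Green's theorem therefore yields the normalization of the regularized Brown measure (see [13]):
$$
\int_{\mathbb C}\eta^2\operatorname{tr}(L_z^{-1}R_z^{-1})\,d^2z=\pi n\qquad\text{for every }\eta>0.\tag{7}
$$

Let $\Phi_z$ and $\Psi_z$ project onto the right and left singular vectors of $X_z$ with singular values at most $4\eta$. Both vanish outside $2\mathbb S$. For $s,t>4\eta$,
$$
\frac{\eta^2}{(s^2+\eta^2)(t^2+\eta^2)}\le\frac14\,\frac{(4\eta)^2}{(s^2+(4\eta)^2)(t^2+(4\eta)^2)}.
$$
Expand the trace in (7) in right and left singular vectors. By (7) at $4\eta$, the terms in which both singular values exceed $4\eta$ contribute at most $\pi n/4$. Consequently,
$$
\int_{2\mathbb S}\rho(z)\,d^2z\ge\frac{3\pi n}4,\qquad
\rho(z):=\eta^2\operatorname{tr}\bigl(\Phi_zL_z^{-1}R_z^{-1}+\Psi_zR_z^{-1}L_z^{-1}\bigr).\tag{8}
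$$

Divide $2\mathbb S$ into cells of side $h\in(\eta/2,\eta]$. Let $\mathcal Z$ contain one point of each cell, at a common uniformly random offset. Define $H$ and $\mathcal K$ as in Section 4, using $X_z$, $\eta$ and the constant functions. The diagonal block of $\Pi_{\mathcal K}$ at $z$ is $H(z)^{-1}G^{-1}H(z)^{-1}$, where
$$
G=\sum_{w\in\mathcal Z}\operatorname{diag}(L_w^{-1},R_w^{-1}).
$$

From $(w-z)u=X_wu-X_zu$ we obtain
$$
|w-z|\,\|R_w^{-1/2}u\|\le\|u\|+\eta^{-1}\|X_zu\|\le\sqrt2\,\eta^{-1}\|L_z^{1/2}u\|.
$$
For $w=z$, we have $h\|R_z^{-1/2}u\|\le\eta^{-1}\|L_z^{1/2}u\|$. The same bounds hold with $L$ and $R$ exchanged. Summing over $w$ and inverting gives an absolute constant $c>0$ with
$$
G^{-1}\succeq\frac{c\,h^2\eta^2}{\log(1/\eta)}\operatorname{diag}(R_z^{-1},L_z^{-1})\qquad(z\in\mathcal Z).
$$

The projector $\Theta_z=\Phi_z\oplus\Psi_z$ commutes with $H(z)$. The maximally mixed state on $\mathcal K$ therefore gives $\bigoplus_z\Theta_z$ the probability
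$$
\frac1{2n}\sum_z\operatorname{tr}\bigl(\Theta_zH(z)^{-2}G^{-1}\bigr)\ge\frac{c}{2n\log(1/\eta)}\sum_zh^2\rho(z).
$$
By (8), its average over the offset is $\Omega(1/\log(1/\eta))$.

Prepare this state by Lemma 4, after dividing $H$ by $4$, and measure $z$. Apply to $\begin{pmatrix}0&X_z^\dagger\\X_z&0\end{pmatrix}$ an even filter that is at least $1/2$ on $[0,4\eta]$ and has modulus at most $\epsilon$ on $[8\eta,4]$. Take $\epsilon$, here and in Lemma 4, to be a small constant times $\varepsilon$.

A trial costs $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries and accepts with probability $\Omega(1/\log(1/\varepsilon))$. It accepts an incorrect point with probability at most $\epsilon^2$. Repeat $O(\log(1/\varepsilon))$ times with fresh offsets and return the first accepted point. ∎

### 6.2 Why holomorphic dependence is needed

Theorem 2 does not extend to matrices that are affine in both $z$ and $\bar z$. Take $d=1$ in the proof of Theorem 1. At $\theta_1=1$, the resonances of the two types are separated by at least $3/4$. Hence $|g|\le1/4$ in (3), and $A(1)$ is Hurwitz for every labelling. If an edge has equal labels, an eigenvalue must therefore cross the imaginary axis as $\theta_1$ varies.

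Thus $A_0+\theta_1A_1-\mathrm itI$ is either singular somewhere on a bounded rectangle in the $(t,\theta_1)$ plane, or has least singular value at least $\nu$ throughout it. In the range of Theorem 1, deciding which takes $\widetilde\Omega(\sqrt n\,\nu^{-3/2})$ queries. Two real variables are polynomially more expensive than one complex variable.

### 6.3 Unknown margins

The margin need not be supplied. Run Corollary 2.1 with $\nu=2^{-1},2^{-2},\dots$, using majority votes to make the failure probabilities summable. Stop at the first answer "at least $\nu$". If $0<\tau\le1/4$, then with probability at least $2/3$ the last value satisfies $\nu/2<\tau<2\nu$, and $\widetilde O(\sqrt n/\tau)$ queries have been used. In particular, this estimates the distance to uncontrollability within a factor of two.

## 7 Conclusions and future work

With normalized block-encodings and margin $\nu$, the Hautus tests cost $\widetilde\Theta(\sqrt n/\nu)$ queries, as does stability testing for a diagonal matrix. In sufficiently large dimension, each of a fixed number of uncertain real parameters multiplies the cost of stability testing by $\nu^{-1/2}$, up to logarithms.

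It remains open whether a planar region forces any logarithmic overhead. Two further questions are the optimal dependence on a delay and the complexity of robust stability when $n$ is smaller than Theorem 1 requires.

## Appendix A. Proof of Lemma 1

We use the following case of [14, Theorem 5 and program (2)], with the orthogonal array $\{(a,a):a\in[q]\}$ on each edge. Suppose that $q\ge2|E|$ and that vectors $\alpha_S\in\mathbb R^E$, indexed by $S\subseteq V$, satisfy
$$
\alpha_S(uv)=0\ \text{ if }u,v\in S,\qquad\|\alpha_{S\cup\{j\}}-\alpha_S\|\le1\ \text{ for all }S,j.\tag{9}
$$
Then edge equality requires $\Omega(\|\alpha_\emptyset\|)$ queries.

The difficulty is that adding one vertex to $S$ can complete many edges. We anticipate this with a fractional closure of $S$, a smooth analogue of bootstrap percolation.

Let $\mathsf A$ be the adjacency matrix, and put
$$
\epsilon=1/(e\Delta^2),\qquad\Lambda=\ln(1/\epsilon),\qquad D=200\Lambda,\qquad s=2\Delta^2\sqrt{|E|}.
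$$
By Hall's theorem, the edges within any set of at most $s$ vertices can be oriented with outdegrees at most two.

Call $f:V\to[0,1]$ *closed* if
$$
f(v)\ge\min\{1,\epsilon e^{(\mathsf Af)(v)/D}\}\qquad(v\in V).\tag{10}
$$
For a closed function,
$$
f(v)<1\quad\Longrightarrow\quad(\mathsf Af)(v)\le D\Lambda.\tag{11}
$$

Start from the indicator of $S$ and repeatedly cycle through the vertices outside $S$, replacing $f(v)$ by the right side of (10). The iterates increase to the least closed function $f_S$ that equals one on $S$. Every iterate satisfies $f(v)\le\epsilon e^{(\mathsf Af)(v)/D}$ outside $S$. Call a vertex *heavy* if $f(v)>\Delta^{-2}$, and *light* otherwise.

**Step 1: the closure is small.** Let $|S|\le\sqrt{|E|}$. Consider an iterate whose heavy set $T$ has at most $s$ vertices. Each $v\in T\setminus S$ has $(\mathsf Af)(v)>D$, and its light neighbours contribute at most one to this sum. Using an orientation within $T$,
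$$
(D-1)\sum_{v\in T\setminus S}f(v)\le2\sum_{uv\in E,\;u,v\in T}f(u)f(v)\le4|S|+4\sum_{v\in T\setminus S}f(v).
$$
Thus $\sum_{T\setminus S}f\le|S|$, and $|T|\le(1+\Delta^2)|S|\le s-1$. The heavy set grows by at most one vertex per update, so this bound holds for all iterates and for $f_S$. In particular, $f_\emptyset\le\Delta^{-2}$.

**Step 2: the closure changes slowly.** Define $\beta_S(uv)=f_S(u)f_S(v)$. We claim that
$$
\|\beta_{S\cup\{j\}}-\beta_S\|=O(\Lambda)\qquad\text{if }|S|\le\sqrt{|E|}.\tag{12}
$$
Write $f=f_S$. If $f(j)=1$, the closure does not change. Otherwise let $U=\{v:f(v)<1\}$, which contains $j$. Let $\mathsf A_U$ and $F$ be the restrictions of $\mathsf A$ and $\operatorname{diag}(f)$ to $U$, and set $\mathsf N=F^{1/2}\mathsf A_UF^{1/2}$.

Edges with a light endpoint have weight at most $1/\Delta$ in $\mathsf N$, so together they contribute at most one to its norm. Orient the other edges with outdegrees at most two. For real $y$, Cauchy–Schwarz and (11) give
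$$
2\sum_{u\to v}\sqrt{f(u)f(v)}\,|y_uy_v|
\le2\Bigl(\sum_{u\to v}y_u^2\Bigr)^{1/2}\Bigl(\sum_{u\to v}f(u)y_v^2\Bigr)^{1/2}
\le\sqrt{8D\Lambda}\,\|y\|^2.
$$
Hence $\|\mathsf N\|\le1+40\Lambda\le D/4$.

A Neumann series now gives a nonnegative solution on $U$ of
$$
\xi=D^{-1}\mathsf A_U\varphi,\qquad\varphi=2F\xi+1_{\{j\}}.
$$
Indeed, $y=F^{1/2}\xi$ solves $y=2D^{-1}\mathsf Ny+D^{-1}F^{1/2}\mathsf A_U1_{\{j\}}$. By (11) at $j$, we have $\|y\|\le2\sqrt{\Lambda/D}$. It follows that $\|\varphi\|\le2$ and, for $v\in U$,
$$
\xi(v)\le\frac{2\sqrt{(\mathsf Af)(v)}\,\|y\|+1}D\le\frac{4\Lambda+1}D\le1.
$$

Extend $\varphi$ by zero and put $f'=\min\{1,f+\varphi\}$. For $v\in U$,
$$
\epsilon e^{(\mathsf Af')(v)/D}\le f(v)e^{\xi(v)}\le f(v)(1+2\xi(v))\le f(v)+\varphi(v).
$$
Outside $U$ we have $f'=1$. Thus $f'$ is closed and equals one on $S\cup\{j\}$. Minimality gives $f\le f_{S\cup\{j\}}\le f'$, and so
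$$
0\le\beta_{S\cup\{j\}}(uv)-\beta_S(uv)\le\varphi(u)f'(v)+\varphi(v)f'(u).
$$
Since $\mathsf Af'\le D(\Lambda+1)$ on $U$,
$$
\|\beta_{S\cup\{j\}}-\beta_S\|^2\le2\sum_{u\in U}\varphi(u)^2(\mathsf Af')(u)\le8D(\Lambda+1).
$$
This proves (12).

**Step 3: the dual solution.** For a small absolute constant $c>0$, set
$$
\alpha_S=\frac c\Lambda\max\left\{0,1-\frac{|S|}{\sqrt{|E|}}\right\}(\mathbf 1-\beta_S).
$$
It vanishes on edges within $S$. The second condition in (9) follows from (12) and $\|\mathbf 1-\beta_S\|\le\sqrt{|E|}$. By Step 1, $\|\alpha_\emptyset\|=\Omega(\sqrt{|E|}/\Lambda)$. ∎

## Appendix B. Proof of Lemma 2

Put $L=2d+2$ and $\delta=1/(2L)$. Choose the permutations independently and uniformly. Form a layered multigraph on $\{0,\dots,L\}\times[M]$, with an edge labelled $a$ from $(t-1,i)$ to $(t,\pi_{t,a}(i))$.

At most $Ku$ edges start in a fixed set of $u\le M$ vertices. Any $r$ specified such edges all end in the set with probability at most $(u/M)^r$. Take $r=\lceil(1+\delta)u\rceil$. If $eKu\le M$, the probability that some set of $u$ vertices spans at least $r$ edges is at most
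$$
\left(\frac{e(L+1)M}u\right)^u\left(\frac{eKu}M\right)^{(1+\delta)u}
\le\bigl(e^3(L+1)K^2(u/M)^\delta\bigr)^u.
$$
This is at most $3^{-u}$ for $u\le u_0:=M(3e^3(L+1)K^2)^{-2L}$. We may therefore fix permutations for which every set of $u\le u_0$ vertices spans at most $(1+\delta)u$ edges.

Each pair $(i,w)$ defines a *route* of length $L$ from $(0,i)$ to $(L,\pi_w(i))$. Let $T$ be a set of vertices in the first and last layers, with $(L+1)\Delta|T|\le u_0$. We claim that at most $2|T|$ routes have both ends in $T$.

The union of these routes has at most $u_0$ vertices. By the fractional form of Hall's theorem, each of its edges can distribute weight $1/(1+\delta)$ between its endpoints so that no vertex receives more than one. This fractional matching between edges and vertices is a convex combination of matchings. Draw one of these matchings at random, and orient each matched edge away from its matched vertex.

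All outdegrees are then at most one, and each edge is oriented with probability at least $1-\delta$. For some outcome, at least half of the routes have all their edges oriented.

No vertex of such a route has two outgoing edges. Hence either its first $d+1$ edges point forward, or its last $d+1$ edges point backward. That half of the route is the unique directed walk of length $d+1$ from an endpoint in $T$. Its labels determine $w$, and therefore the whole route. There are thus at most $|T|$ fully oriented routes, which proves the claim.

For $M\ge K^{C'_d}$ with $C'_d$ large, the claim applies whenever $|T|\le2\Delta^2\sqrt{M\Delta}$. Since $|E|\le M\Delta$, this gives the required sparsity. Taking $|T|=2$ shows that at most four routes give the same edge, so $|E|\ge M\Delta/4$. ∎

## Appendix C. Proof of Lemma 3

We follow the adversary argument of [15], keeping track of the strength $\epsilon$. Let $\Delta_v$ be the matrix whose $(x,y)$ entry indicates $x_v\ne y_v$. By tightness of the adversary bound [16], there is a real matrix $\Gamma$, with rows in $f^{-1}(1)$ and columns in $f^{-1}(0)$, such that
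$$
\|\Gamma\|=\Omega(Q(f)),\qquad\|\Gamma\circ\Delta_v\|\le1\quad(v\in V).
$$
Let $\alpha,\beta$ be real unit vectors with $\alpha^{\mathsf T}\Gamma\beta=\|\Gamma\|$. Defer all measurements, write $\psi_x$ for the current state on input $x$, and set
$$
W=\sum_{x,y}\Gamma_{xy}\alpha_x\beta_y\langle\psi_x,\psi_y\rangle.
$$
Initially $W=\|\Gamma\|$. We use the inequality
$$
\Bigl|\sum_{x,y}X_{xy}\langle a_x,b_y\rangle\Bigr|\le\|X\|\Bigl(\sum_x\|a_x\|^2\Bigr)^{1/2}\Bigl(\sum_y\|b_y\|^2\Bigr)^{1/2}.\tag{13}
$$

After a constant number of repetitions, the error probability is at most $1/16$. Split the final states according to the output bit and apply (13) to each part. This gives $|W|\le\|\Gamma\|/2$ at the end.

A query changes $\langle\psi_x,\psi_y\rangle$ by $\langle O_x\psi_x,(O_y-O_x)\psi_y\rangle$. On the block indexed by $(v,l)$,
$$
O_y-O_x=\epsilon\,(c_l(y_v)-c_l(x_v))\operatorname{diag}(1,-1).
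$$
The difference is zero wherever a control is off, and $O_x^\dagger=O_x$.

The matrix with entries $\Gamma_{xy}(c_l(y_v)-c_l(x_v))$ is the difference of two products of $\Gamma\circ\Delta_v$ with diagonal sign matrices. Its norm is therefore at most two. By (13) and Cauchy–Schwarz over the blocks, each query changes $W$ by at most $2\epsilon$. At least $\|\Gamma\|/(4\epsilon)$ queries are needed. ∎
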